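# Memorization-Dilation in Pooled Deep Networks: An Exponential Gap Between Label Smoothing and Cross-Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network that fits corrupted labels pays for it on unseen data, where its class clusters spread out. The memorization-dilation model of Nguyen et al. (2023) assumes this trade-off and deduces, for two classes, that label smoothing spreads the clusters less than cross-entropy. We derive the trade-off and compare the two losses by their test error. We study ReLU networks of any depth with global average pooling, trained to global optimality with small weight decay. The inputs consist of object and background patches, and the number of classes is arbitrary. At a small noise level $\eta$, label smoothing has test error at most $e^{-c/\eta}$, even when it memorizes every corrupted label. Cross-entropy has test error at least $\eta^{C}$ once it memorizes a fixed fraction of them. This holds for all large sample sizes with Zipf backgrounds or one hidden layer, and for infinitely many sample sizes with continuous backgrounds at greater depth. In a Gaussian kernel model we also compute both exponents exactly. The proofs show that label smoothing protects the test data by forcing the *clean* training data to collapse.

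## 1 Introduction

Overparameterized classifiers are routinely trained until they reproduce every training label, including the wrong ones. Their training features then display *neural collapse* (NC): each observed class shrinks to a point (Papyan et al., 2020). The layer-peeled model explains this by treating the training features as free variables (Fang et al., 2021). It contains no test data, so it cannot say what fitting a wrong label costs.

To make this question precise, take $N$ classes with $K$ training samples each, and put $n=NK$. Sample $i$ has a *true label* $a_i$. Its *observed label* $y_i$ equals $a_i$, except that, independently and with probability $\eta$, it is redrawn uniformly from $[N]$. We write
$$I_{ab}=\{i: a_i=a,\ y_i=b\},\qquad J=\{i:y_i\ne a_i\},\qquad \Lambda=\log(1/\eta).$$
Logits are centered, so they lie in $V=\mathbf 1^\perp\subset\mathbb R^N$, and $v_a=e_a-\mathbf 1/N$ are the simplex vertices. Let $f_i$ be the logits of training sample $i$, and let $h_a$ be the mean logits of test samples of class $a$. Let $\Sigma_W$ and $\Sigma_B$ be the within-class and between-class covariances of the test logits. We study three quantities.

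- **Memorization.** $\ \mathrm{mem}=|J|^{-1}\sum_{j\in J}|f_j-h_{a_j}|$.
- **Dilation.** $\ \mathrm{dil}=\operatorname{tr}\Sigma_W/\operatorname{tr}\Sigma_B$.
- **Test error.** $\ \mathrm{err}$ is the probability that a fresh sample is not assigned its true label.

The first two are logit versions of the measures of Nguyen et al. (2023). Their *memorization-dilation* (MD) model postulates a linear constraint between memorization and cluster radius. Under it, for $N=2$ and small $\eta$, label smoothing (LS) dilates less than cross-entropy (CE). They ask for a theory that covers many classes, accounts for the memorization of clean samples, and compares the generalization of losses systematically.

We give such a theory for networks with average pooling. The MD constraint becomes a theorem (Theorem 3.3). The advantage of LS appears in the test error and is exponential (Theorem 4.1). In the kernel case, a version of the MD model gives the exact low-noise limit of the optimal classifier (Theorem 4.3).

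## 2 Related Work

LS was introduced by Szegedy et al. (2016). Experiments show that it tightens class clusters (Müller et al., 2019) and helps under label noise (Lukasik et al., 2020). Zhou et al. (2022) find that the common losses perform alike on clean data when the network is large. Hui et al. (2022) stress that training collapse need not extend to test data. After Nguyen et al. (2023), the closest theory is due to Beck et al. (2026). They show that LS aligns a linear classifier with Fisher's discriminant by clustering its logits, and they identify regimes where this helps. We use the same property of LS, namely its finite target, for nonlinear networks that memorize corrupted labels.

For linear models with very flat spectra, margin maximization and interpolation coincide, so the loss is irrelevant (Muthukumar et al., 2021; Wang et al., 2021). For eigenvalues $k^{-\beta}$, interpolation multiplies the noise variance by $\beta-1$ (Mallinar et al., 2022; see Cheng and Montanari, 2024, for rigorous theory). Theorem 4.3(i) is a version of this known law. Cui et al. (2023) compare margin and ridge classifiers on such spectra as $n$ grows. Kornowski et al. (2023) obtain an error polynomial in $\eta$ for univariate ReLU networks. We know of no earlier exponential separation in $\eta$ between CE and LS.

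Our data resemble the patch model of Cao et al. (2022). Bounding interpolators by Gaussian widths follows Koehler et al. (2021), and Barzilai and Shamir (2026) exploit a related Euclidean structure for general norms. Lemma B.1 combines the net argument of Baraniuk et al. (2008) with an iteration in the spirit of the quotient property (Wojtaszczyk, 2010). Standard Gaussian and empirical process tools are used as in Vershynin (2018).

## 3 Pooled networks with positive features

An input consists of $2P$ unit vectors in $\mathcal H\oplus\mathbb R^N$, called patches. In class $a$, there are $P$ *object* patches equal to $(0,e_a)$. The other $P$ are independent *background* patches $(x,0)$ with $x\sim\mu$.

**Assumption 3.1.** The background law is of one of two types.

- **(Z)** $\mathcal H=\ell^2$, and $\mu$ gives the $k$-th basis vector (token) probability $p_k\asymp k^{-\beta}$, where $\beta>1$.
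- **(S)** $\mathcal H=\mathbb R^d$ with $d\ge2$, and $\mu$ has a density on the unit sphere that is bounded away from $0$ and $\infty$.

Every patch passes through the same encoder $x\mapsto \mathrm{ReLU}(W_{L-1}\cdots\mathrm{ReLU}(W_1x))$ of width $M$, where $L\ge2$. The average over the patches is the nonnegative feature vector. The logits are obtained by applying $W_L$ and centering. We train all weights $\theta=(W_1,\dots,W_L)$:
$$\min_\theta\ \frac1n\sum_{i=1}^n\ell(f_i,y_i)+\lambda\|\theta\|^2,\qquad \|\theta\|^2=\sum_l\|W_l\|_F^2. \tag{$\mathcal P_\ell$}$$

We consider the four losses in the experiments of Nguyen et al. (2023).

- CE is the usual softmax cross-entropy.
- LS is the cross-entropy against $(1-\alpha)e_y+\alpha\mathbf 1/N$, with $\alpha\in(0,1)$.
- The mean squared error (MSE) is $|f-v_y|^2$.
- Label relaxation (LR; Lienen and Hüllermeier, 2021) has a parameter $\alpha\in(0,\frac12)$. With $q=\operatorname{softmax}(f)_y$, it is $0$ if $q\ge1-\alpha$, and $\mathrm{KL}(\mathrm{Ber}(1-\alpha)\,\|\,\mathrm{Ber}(q))$ otherwise.

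Let $\mathcal G$ be the set of functions on background patches computed by scalar bias-free ReLU networks of depth $L$, any finite width, and $\|\theta\|^2\le L$. Let $\sigma(g)$ be the standard deviation of $g$ under $\mu$. For the background patches $x_{i1},\dots,x_{iP}$ of sample $i$, put
$$X_i(g)=P^{-1/2}\sum_{p=1}^P\big(g(x_{ip})-\mathbb E_\mu g\big).$$
We check in Appendix A.1 that every network has the form
$$f_i=h_{a_i}+X_i(g),\qquad \langle\nu,g\rangle\in B(\theta)\,\mathcal G\ \text{ for all unit }\nu\in V,\qquad B(\theta):=\frac{(\|\theta\|^2/L)^{L/2}}{2\sqrt P}, \tag{1}$$
where $g$ is $V$-valued and $\Sigma_W=\operatorname{Cov}_\mu(g)$. Unlike in the layer-peeled model, a single function $g$ produces the deviations of all samples, seen and unseen.

**Definition 3.2 (Expressivity profile).** Let $Z$ be the centered Gaussian process with the covariance of $X_1$. Put
$$\mathcal G_s=\{g\in\mathcal G:\sigma(g)\le s\},\qquad w(s)=\mathbb E\sup_{g\in\mathcal G_s}Z(g).$$
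For $D\geq1$, let $s_D$ be the largest solution of $w(s)=s\sqrt D$, and set $\omega(D)=w(s_D)$.

The profile is well defined and nonincreasing (Lemma A.3). Informally, $\omega(D)$ measures what a unit-norm network can fit beyond its first $D$ degrees of freedom.

**Theorem 3.3 (MD inequality).** *There is a constant $C$ with the following property. Fix $\eta\in(0,1)$, and let $P\ge n^C$ and $\eta n\le D\le n^2$. With probability tending to one as $K\to\infty$, all networks of depth $L$ and any width satisfy*
$$\mathrm{mem}\ \le\ C\sqrt{\frac{D}{\eta n}}\,\sqrt{\operatorname{tr}\Sigma_W}\ +\ C\,\frac{B(\theta)\,\omega(D)}{\sqrt{\eta n}} . \tag{2}$$

The first term is a linear constraint of the kind postulated in the MD model. The second term shows that a network can buy a better slope with a larger norm.

## 4 The memorization-dilation law

### 4.1 Motivation

The following heuristic guides the proofs. CE and LR only ask for large margins. They move about $\eta n$ corrupted samples and tolerate any displacement of the clean ones that preserves the margin. This takes $D\approx\eta n\Lambda$ degrees of freedom, and weight decay will not pay for more. By (2), the cluster radius is then at least of order $\Lambda^{-1/2}$.

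LS and MSE have a finite target, so they must also hold every clean sample in place. This takes $D\approx n$ and allows a radius of order $\sqrt\eta$. Gaussian tails turn the two radii into the errors $\eta^C$ and $e^{-c/\eta}$.

### 4.2 The exponential gap

We say that a network *$\delta$-memorizes* if it assigns the observed label to at least a fraction $\delta$ of the samples in $J$.

**Theorem 4.1.** *Fix $N,L\ge2$, a law $\mu$ as in Assumption 3.1, the loss parameters, and $\delta\in(0,1]$. There are constants $c,C,\eta_0>0$ such that for each $\eta\in(0,\eta_0)$ there is an infinite set $\mathcal K\subset\mathbb N$ with the following property. Let $P\ge n^C$, and let the width be at least a finite threshold $M_0(\eta,n,P)$. With probability tending to one as $K\to\infty$ in $\mathcal K$, the following hold for all $\lambda\in(0,\eta]$ and all global minimizers of $(\mathcal P_\ell)$.*

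1. *For LS and MSE,*
$$\mathrm{dil}\le C\eta\qquad\text{and}\qquad \mathrm{err}\le e^{-c/\eta}.$$
2. *For CE and LR, if the minimizer $\delta$-memorizes, then*
$$\mathrm{dil}\ge \frac{c}{\log(1/\eta)}\qquad\text{and}\qquad\mathrm{err}\ge\eta^{C}.$$
3. *For each of the four losses, the minimizers fit all observed labels once $\lambda$ is small enough.*

*In case (Z) at every depth, and in case (S) with $L=2$, the set $\mathcal K$ contains all large integers.*

Thus, at small weight decay, both groups of losses memorize exactly the same labels and have very different test errors. Within $(0,\eta]$, no choice of weight decay repairs CE unless it also suppresses memorization. LS needs no tuning.

### 4.3 The MD model as an exact limit

Exact exponents are available when the process in (1) is Gaussian and $\mathcal G$ is a Hilbert ball. Let $z_i\sim\mathcal N(0,\Sigma)$ be independent vectors in $\ell^2$, independent of the labels. Here $\Sigma=\operatorname{diag}(p_k)$ with $p_1\ge p_2\ge\dots$ and $p_k\sim k^{-\beta}$, where $\beta>1$. We describe the terminal phase of training by
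$$\min_{h_1,\dots,h_N,\,W}\ \|W\|_F^2\qquad\text{s.t.}\qquad h_{a_i}+Wz_i\in T_{y_i}\quad\text{for all } i. \tag{$\mathcal P_T$}$$
The *target sets* $T_a\subset V$ are closed, convex and equivariant under permutations of the classes. Each $T_a$ lies in $\{f: f_a>f_b\ \text{for all } b\ne a\}$.

For LS and MSE, the target set is the minimizer $\{tv_a\}$ of the loss. For LR it is the zero set of the loss. For CE it is the margin set $\{f:f_a-f_b\ge1\ \text{for all } b\ne a\}$, which describes vanishing weight decay after rescaling (Rosset et al., 2003).

**Definition 4.2 (Derived MD problem).** Suppose $T_1$ has nonempty interior. For a class center $\rho v_1$ in this interior, define the radius and the memorization distance
$$r(\rho)=\operatorname{dist}(\rho v_1,\partial T_1),\qquad m(\rho)=\operatorname{dist}(\rho v_1,T_2).$$
The derived MD problem is to minimize $m(\rho)^\beta/r(\rho)^{\beta-1}$. We write $\rho,r,m$ for its unique solution (Lemma C.1), and set $\gamma=\rho^2/(2r^2)$.

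Below, $o(1)$ denotes a quantity that, with probability tending to one as $K\to\infty$, is bounded by a deterministic function of $\eta$ that vanishes as $\eta\to0$.

**Theorem 4.3.** *For every $N\ge2$, every minimizer of $(\mathcal P_T)$ satisfies the following.*

*(i) If $T_a=\{tv_a\}$, then $h_a=tv_a+o(1)$, $\ \mathrm{mem}=\sqrt2\,t+o(1)$, and*
$$\mathrm{dil}=(2+o(1))(\beta-1)\eta,\qquad \mathrm{err}=\exp\Big(-\frac{N+o(1)}{8(\beta-1)\eta}\Big).$$

*(ii) If $T_a$ has nonempty interior, then $h_a=\rho v_a+o(1)$, $\ \mathrm{mem}=m+o(1)$, $\ 2\Lambda\Sigma_W=r^2I+o(1)$, and*
$$\mathrm{dil}=\frac{N+o(1)}{4\gamma\Lambda},\qquad \mathrm{err}=\eta^{\gamma+o(1)}.$$

For CE we have $r=(\rho-1)/\sqrt2$ and $m=(\rho+1)/\sqrt2$. Hence, for every $N$,
$$\rho=2\beta-1,\qquad r=\Big(1-\frac1\beta\Big)m,\qquad \gamma=\Big(\frac{2\beta-1}{2\beta-2}\Big)^2 .$$
The radius is linear in the memorization, with a slope set by the spectrum. Binary LR has the same exponent $\gamma$.

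The mechanism differs from the one proposed by Nguyen et al. (2023), in which LS wins by memorizing less. Relative to the distance between class centers, the memorization is $\beta/(2\beta-1)<1$ for CE and $1$ for LS. In this sense LS memorizes more, and it still dilates less.

## 5 Conclusion

We derived a memorization-dilation inequality for pooled ReLU networks. We used it to show that losses which enforce collapse on the training set have exponentially small test error at low noise, while margin losses that memorize have polynomially large error. In the kernel case, a one-dimensional MD problem determines the exponent of each margin loss.

The results have limits. They concern global minimizers, low noise, many patches per input, and classes that the object patches separate. The proofs use that no nonlinearity follows the pooling layer. For continuous backgrounds and $L\ge3$ we obtain infinitely many sample sizes rather than all large ones. Matching bounds on $\omega$ would remove this last restriction.

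## A Theoretical support for Theorem 3.3

"With high probability" means with probability tending to one as $K\to\infty$ at fixed $\eta$. The constants $c,C$ may change from line to line and never depend on $\eta,n,P,M,\lambda$. We write $\operatorname{avg}_I$ for the average over $i\in I$. Coordinates of $V$-valued functions refer to a fixed orthonormal basis of $V$.

### A.1 Reformulation of the network

Let $\tilde g$ be the centered output of the network on a single patch. Then
$$f_i=\tfrac12\big(\tilde g(0,e_{a_i})+\mathbb E_\mu\tilde g\big)+X_i\big(\tilde g/(2\sqrt P)\big).$$
Since $\tilde g$ is $L$-homogeneous in $\theta$, this proves (1).

The class $\mathcal G$ is symmetric and star-shaped. Its networks satisfy $\prod_l\|W_l\|_F\le1$, so its elements are bounded by $1$. Placing two networks side by side gives
$$b\,\mathcal G+b'\mathcal G\subset(b^{2/L}+b'^{2/L})^{L/2}\,\mathcal G. \tag{3}$$

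**Lemma A.1.** *Suppose the coordinates of $g$ lie in $b\,\mathcal G$ and $|h_a|\le H$ for all $a$. Then a network of finite width has logits $h_{a_i}+X_i(g)$ and $B(\theta)\le C(b+H/\sqrt P)$.*

*Proof.* Realize $\tilde g=2\sqrt P g$ by $N-1$ parallel networks whose first layers ignore the object coordinates. Add a network of width $N$ that ignores the background coordinates and maps $e_a$ to $2h_a-\mathbb E_\mu\tilde g$. These vectors have norm at most $C(H+\sqrt Pb)$. Its hidden layers can be multiples of the identity. After balancing the layers, $\|\theta\|^L\le C(H+\sqrt P b)$. ∎

### A.2 Technical lemmata

**Lemma A.2.** *There is $\kappa>0$ with the following property. For each $k\ge2$ there is a map $\pi_k$ from $\operatorname{supp}\mu$ to $\operatorname{supp}\mu\cup\{0\}$, taking at most $k$ values, such that*
$$\mathbb E\sup_{g\in\mathcal G}|Y(g-g\circ\pi_k)|\le Ck^{-\kappa}\qquad\text{for }Y=Z\text{ and }Y=X_1 .$$
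*In case (Z) one can take $\kappa=(\beta-1)/2$.*

*Proof.* *Case (Z).* Let $\pi_k$ fix the first $k-1$ tokens and send the others to $0$. We have $|g(e_j)|\le|W_1e_j|\prod_{l\ge2}\|W_l\|_F$, so $\sum_jg(e_j)^2\le1$. By Cauchy–Schwarz, the expectation is at most $(\sum_{j\ge k}p_j)^{1/2}$.

*Case (S).* Let $\pi_k$ map to the nearest point of a $k$-point net of mesh $\epsilon_k=Ck^{-1/(d-1)}$. Let $\mathcal F_1$ be the linear functions of norm at most one. Let $\mathcal F_{l+1}$ be the absolutely convex hull of $\mathrm{ReLU}\circ\mathcal F_l$. All these functions are $1$-Lipschitz and bounded by $1$.

As in Neyshabur et al. (2015), $\mathcal G\subset\mathcal F_L$. Indeed, by induction and Cauchy–Schwarz, the $j$-th preactivation of layer $l$ lies in $c_j\mathcal F_l$ with $(\sum_jc_j^2)^{1/2}\le\prod_{l'\le l}\|W_{l'}\|_F$.

We claim that the $\epsilon$-entropy of $\mathcal F_l$ in $L^2(\mu')$ is at most $C\epsilon^{-q_l}$ for some $q_l<2$, uniformly over probability measures $\mu'$ on the sphere. This is clear for $l=1$. Assume it for $l$, and consider the class
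$$\{\phi-\phi\circ\pi_k:\ \phi\in\pm\mathrm{ReLU}\circ\mathcal F_l\}.$$
It is uniformly bounded by $\epsilon_k$. It obeys the same entropy bound, as one sees by covering with respect to the average of $\mu'$ and its image under $\pi_k$. By Dudley's inequality its Gaussian width in $L^2(\mu')$ is at most $C\epsilon_k^{1-q_l/2}$.

Its convex hull $\{g-g\circ\pi_k:g\in\mathcal F_{l+1}\}$ has the same width. By Sudakov's inequality, the hull has entropy at most $C\epsilon_k^{2-q_l}\epsilon^{-2}$. The functions $g\circ\pi_k$ have entropy at most $k\log(C/\epsilon)$. With $k=\lceil1/\epsilon\rceil$, the entropy of $\mathcal F_{l+1}$ is therefore at most
$$C\epsilon^{-1}\log(C/\epsilon)+C\epsilon^{-2+(2-q_l)/(d-1)} .$$
This proves the claim. Now apply Dudley's inequality to $\{g-g\circ\pi_k:g\in\mathcal F_L\}$, after symmetrization in the case of $X_1$. It gives the bound $C\epsilon_k^{1-q_L/2}$. ∎

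In particular, $Z$ has a version that is linear on the span of $\mathcal G$ and bounded on $\mathcal G$. We always use this version.

**Lemma A.3.** *The profile $\omega$ is well defined and nonincreasing, and $cD^{-\kappa_1}\le\omega(D)\le CD^{-\kappa_2}$ for some $\kappa_1,\kappa_2>0$. One can take $\kappa_1=\kappa_2$ in case (Z), and in case (S) with $L=2$.*

*Proof.* The function $w$ is nondecreasing. Since $\mathcal G$ is star-shaped, $w(s)/s$ is nonincreasing. Hence $w$ is continuous on $(0,\infty)$. The bounds below show that $w$ is bounded and that $w(s)/s\to\infty$ as $s\to0$. So $s_D$ exists, and $s_D$ and $\omega(D)$ are nonincreasing.

*Upper bound.* Let $E_k$ be the conditional expectation given $\pi_k$. Decompose $g=E_kg+(I-E_k)(g-g\circ\pi_k)$. Both $E_k$ and $I-E_k$ contract $\sigma$. The Sudakov–Fernique inequality and Lemma A.2 give $w(s)\le s\sqrt k+Ck^{-\kappa}$. Taking $s=s_D$ and $k=\lfloor D/4\rfloor$ for large $D$ yields $\omega(D)\le CD^{-\kappa}$.

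*Lower bound.* Suppose the $L^2$-closure of $\mathcal G$ contains a $\sigma$-ball of radius $s$ and dimension at least $2D$. Then $w(s)\ge s\sqrt D$, so $\omega(D)\ge s\sqrt D$. Note also that a two-layer network $g$ extends to depth $L$ at a constant factor, by propagating $\mathrm{ReLU}(g)$ and $\mathrm{ReLU}(-g)$.

In case (Z), $\mathcal G$ thus contains all linear functions of norm at most $c$. The mean-zero ones supported on tokens $k+1,\dots,2k$ contain a ball of radius $ck^{-\beta/2}$ and dimension $k-1$. This gives $\kappa_1=(\beta-1)/2$.

In case (S), the eigenvalue of the kernel $\mathrm{ReLU}\langle v,x\rangle$ on spherical harmonics of even degree $j\ge2$ has modulus $\asymp j^{-(d+2)/2}$ (Bach, 2017, Appendix D). So every $g$ in the span of the even degrees $2,\dots,j$ is an integral of neurons with total mass at most $Cj^{(d+2)/2}\sigma(g)$. This span has dimension $\asymp j^{d-1}$, which gives $\kappa_1=3/(2(d-1))$.

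*Matching bound for (S) with $L=2$.* We use Theorem 4 of Siegel and Xu (2024). If a dictionary in a Hilbert space is parameterized with Hölder smoothness $\varsigma$ by a compact $q$-dimensional manifold, then its absolutely convex hull has entropy numbers $O(k^{-1/2-\varsigma/q})$. The map $v\mapsto\mathrm{ReLU}\langle v,\cdot\rangle$ has derivative $x\mathbf 1\{\langle v,x\rangle>0\}$, which is $\frac12$-Hölder in $L^2(\mu)$. So $\varsigma=3/2$ and $q=d-1$. Dudley's inequality gives $w(s)\le Cs^{3/(d+2)}$, and hence $\omega(D)\le CD^{-3/(2(d-1))}$. ∎

**Lemma A.4.** *If $P\ge n^C$, there are independent copies $Z_i$ of $Z$, independent of the labels, such that with high probability*
$$\max_i\sup_{g\in\mathcal G}|X_i(g)-Z_i(g)|\le\omega(n^2)/n .$$

*Proof.* Zhai (2018) shows that a normalized sum of $P$ i.i.d. centered vectors in $\mathbb R^k$ of norm at most $b$ is within $5b\sqrt k(1+\log P)/\sqrt P$ of its Gaussian limit in $\mathcal W_2$. Apply this to the centered indicators of the fibers of $\pi_k$. Extend the coupling to the whole processes through their conditional laws. Since $|g|\le1$, Lemma A.2 gives
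$$\mathbb E\sup_{\mathcal G}|X_i-Z_i|\le Ck(1+\log P)/\sqrt P+Ck^{-\kappa}.$$
For $k=\lceil P^{1/4}\rceil$ this is at most $CP^{-c}$. Conclude by Markov's inequality, a union bound over $i$, and Lemma A.3. ∎

**Lemma A.5.** *Let $I$ be a nonempty index set determined by the labels. Let $P\ge n^C$, and let $D\to\infty$ with $D\le n^2$. With high probability, for all $b>0$ and $g\in b\,\mathcal G$, both*
$$\big|\operatorname{avg}_IX_i(g)\big|\qquad\text{and}\qquad\big|\operatorname{avg}_I|X_i(g)|-\sqrt{2/\pi}\,\sigma(g)\big|$$
*are at most $6\big(\sigma(g)\sqrt D+b\,\omega(D)\big)/\sqrt{|I|}$.*

*Proof.* We have $g\in\max\{b,\sigma(g)/s_D\}\,\mathcal G_{s_D}$. By homogeneity it suffices to prove the bound $6\omega(D)/\sqrt{|I|}$ on $\mathcal G_{s_D}$.

Replace $X_i$ by $Z_i$. The supremum of the first quantity has mean $\omega(D)/\sqrt{|I|}$. By symmetrization and contraction, the supremum of the second has mean at most $4\omega(D)/\sqrt{|I|}$. Both are Lipschitz functions of the underlying Gaussian variables with constant $s_D/\sqrt{|I|}$, and $s_D=\omega(D)/\sqrt D$. Gaussian concentration and Lemma A.4 finish the proof. ∎

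### A.3 Proof of Theorem 3.3

By (1), $\mathrm{mem}=\operatorname{avg}_J|X_j(g)|$. With high probability $|J|\ge\eta n/4$. Apply Lemma A.5 with $I=J$ to each coordinate of $g$ and sum. The term $\sqrt{2/\pi}\,\sigma$ is absorbed because $D\ge\eta n$. ∎

## B Theoretical support for Theorem 4.1

### B.1 Preparation for the proof

We first construct memorizing networks of small norm. The construction does not require $\mathcal G$ to be convex.

**Lemma B.1.** *There is $C_0$ such that the following holds with high probability if $P\ge n^C$, $1\le k\le n$ and $C_0k\log(en/k)\le D\le n^2$. For every $u\in\mathbb R^n$ with at most $k$ nonzero entries, there is*
$$g\in\frac{C|u|}{\omega(D)}\,\mathcal G\qquad\text{with}\qquad\max_i|X_i(g)-u_i|\le\frac{2|u|}{\sqrt k}.$$
*If $k=n$, one can achieve $X_i(g)=u_i$ for all $i$.*

*Proof.* Write $s=s_D$ and $\omega=\omega(D)$. The map $u\mapsto\sup_{\mathcal G_s}\sum_iu_iZ_i(g)$ is a seminorm. At a fixed unit vector it has mean $\omega$, and it deviates by more than $\epsilon\omega$ with probability at most $2e^{-\epsilon^2D/2}$.

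Take nets of small constant mesh on the unit spheres of all coordinate subspaces of dimension $\min\{2k,n\}$. They have $\exp(Ck\log(en/k))$ points in total. For large $C_0$, a union bound and Lemma A.4 give, with high probability,
$$0.98\,\omega\le\sup_{g\in\mathcal G_s}\sum_iu_iX_i(g)\le1.02\,\omega\qquad\text{for all $2k$-sparse unit vectors }u.$$

Let $u$ be a $k$-sparse unit vector. Choose $g\in\mathcal G_s$ with $\sum_iu_iX_i(g)\ge0.97\omega$. On any set of at most $2k$ indices containing the support of $u$, the residual $u-X(g)/\omega$ has squared norm at most $1-1.94+1.02^2<\frac14$. So its $k$ largest entries form a vector of norm at most $\frac12$, and its other entries are at most $1/(2\sqrt k)$ in modulus.

Repeat the step on the vector of the $k$ largest entries. After $j$ steps the error in every coordinate is at most $1/\sqrt k+2^{-j}$. By (3), the sum of the chosen functions lies in $\omega^{-1}(\sum_{l\ge0}2^{-2l/L})^{L/2}\mathcal G$. Taking $j$ large proves the first claim.

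If $k=n$, the whole residual tends to zero. So $X$ maps the span of $\mathcal G$ onto $\mathbb R^n$. Fix preimages of the basis vectors. They remove the residual after $j$ steps at a cost that vanishes as $j\to\infty$. ∎

Next we select the sample sizes.

**Lemma B.2.** *For every $\Gamma\ge2$ there is $A\ge\Gamma$ such that, for all small $\eta$, infinitely many multiples $n$ of $N$ satisfy*
$$\omega(n/\Gamma)\le A\,\omega(\Gamma n)\qquad\text{and}\qquad\omega(A\eta\Lambda n)\le\omega(\Gamma\eta\Lambda n)/\Gamma. \tag{4}$$
*If $\kappa_1=\kappa_2$, then all large $n$ satisfy (4).*

*Proof.* The last claim follows from Lemma A.3 by taking $A$ large.

In general, choose $q\ge2\Gamma^2$ with $q^{\kappa_2}>\Gamma$, and then $A>\max\{q^{\kappa_1},q^4\}$. Put $x_j=\omega(q^j)/\omega(q^{j+1})$. By Lemma A.3, $x_j\ge\Gamma$ infinitely often and $x_j\le A$ infinitely often. Let $l$ be the largest integer with $\eta\Lambda q^{l+2}\le1$. For small $\eta$ we have $l\ge1$.

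We claim that for infinitely many $j$ we have both $x_j\ge\Gamma$ and $x_{j'}\le A$ for some $j'\in\{j+l,j+l+1\}$. Otherwise, for large $j$, the inequality $x_j\ge\Gamma$ would force $x_{j+l}>A$ and $x_{j+l+1}>A$. Since $A\ge\Gamma$, this implication can be iterated. Every large integer is a sum of copies of $l$ and $l+1$, so eventually all $x_j$ would exceed $A$. This is a contradiction.

For such $j$ and $j'$, take a multiple $n$ of $N$ in $[\Gamma q^{j'},2\Gamma q^{j'}]$. Then $[n/\Gamma,\Gamma n]\subset[q^{j'},q^{j'+1}]$. Moreover $\Gamma\eta\Lambda n\le q^j$ and $A\eta\Lambda n\ge q^{j+1}$. Monotonicity of $\omega$ gives (4). ∎

We fix a large constant $\Gamma$, to be specified below, and let $\mathcal K$ be the set of $K$ for which (4) holds. In the rest of this appendix, $c$ and $C$ do not depend on $\Gamma$ or $A$, whereas $c_A$ and $C_A$ may. For small $\eta$, with high probability,
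$$|I_{aa}|\ge K/2,\qquad |I_{ab}|\ge\eta K/(2N),\qquad|J|\le2\eta n .$$

We work on this event and on the finitely many events from Lemmas A.5 and B.1 that are used below. None of them depends on $\lambda$. Up to rescaling, only finitely many comparison networks occur. We choose $M_0$ so large that they fit into width $M_0$ with high probability.

One comparison network, $\theta^{\rm cl}_t$, has $g=0$ and $h_a=tv_a$. By Lemma A.1, $\|\theta^{\rm cl}_t\|^2\le Ct^{2/L}$.

### B.2 Label smoothing and squared error

Both losses are convex on $V$. Each has a unique minimizer $tv_y$, with $t>0$, at which the Hessian is positive definite. Hence the excess loss at distance $x$ from the minimizer is at least $c\min\{x,x^2\}$. Let $\theta$ minimize $(\mathcal P_\ell)$.

**Step 1: the norm.** Apply Lemma B.1 with $k=n$ and $D=\Gamma n$ to the coordinates of $(tv_{y_i}-tv_{a_i})_i$. Together with Lemma A.1, this gives a network $\theta^\circ$ with $f_i=tv_{y_i}$ for all $i$. Its risk is the smallest possible, so $\|\theta\|\le\|\theta^\circ\|$. Therefore
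$$B(\theta)\le C\sqrt{\eta n}/\omega(\Gamma n). \tag{5}$$

**Step 2: training collapse.** The network $\theta_t^{\rm cl}$ has excess risk at most $C\eta$, and $\lambda\le\eta$. So $\theta$ has excess risk at most $C\eta$. Since $x\le\sqrt\eta+\min\{x,x^2\}/\sqrt\eta$, we get
$$\operatorname{avg}_{I_{aa}}|h_a-tv_a+X_i(g)|\le C\sqrt\eta. \tag{6}$$

**Step 3: test collapse.** Fix a unit vector $\nu\in V$, and put $\sigma_\nu=\sigma(\langle\nu,g\rangle)$. Apply Lemma A.5 to $\langle\nu,g\rangle$ with $I=I_{aa}$ and $D=n/\Gamma$. By (4) and (5), its bound is at most
$$\mathcal E:=C\sigma_\nu/\sqrt\Gamma+CA\sqrt\eta .$$
The first estimate of the lemma and (6) give $|\langle\nu,h_a-tv_a\rangle|\le C\sqrt\eta+\mathcal E$. The second then gives $\sqrt{2/\pi}\,\sigma_\nu\le C\sqrt\eta+2\mathcal E$. For large $\Gamma$ the term $C\sigma_\nu/\sqrt\Gamma$ can be absorbed, so
$$\sigma_\nu\le C_A\sqrt\eta,\qquad|h_a-tv_a|\le C_A\sqrt\eta .$$
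For small $\eta$ this proves $\mathrm{dil}\le C_A\eta$.

**Step 4: the error.** A test sample of class $a$ can be misclassified only if $X(\langle e_a-e_b,g\rangle)\le-t/2$ for some $b\neq a$. This variable has variance at most $C_A\eta$. It is a sum of independent centered terms bounded by $CB(\theta)/\sqrt P$, which tends to zero by (5), Lemma A.3 and $P\ge n^C$. Bernstein's inequality gives $\mathrm{err}\le e^{-c_A/\eta}$.

### B.3 Cross-entropy and label relaxation

Both losses are functions $\psi$ of the log-odds of the observed class. The log-odds lie between $x-\log N$ and $x$, where $x=\min_{b\ne y}(f_y-f_b)$ is the margin. The function $\psi$ is convex, nonnegative and nonincreasing. It satisfies $\psi(0)>0$ and grows linearly at $-\infty$.

Moreover, for every $c_1>0$ there is $C_1$ with
$$\psi(C_1x-\log N)\le\psi(x)/(4N)\qquad\text{for all }x\ge c_1. \tag{7}$$
For CE this follows from $e^{-x}/2\le\psi(x)\le e^{-x}$ on $x\ge0$. For LR the left side vanishes once $C_1$ is large.

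**Step 1: margins are cheap.** Apply Lemma B.1 to the coordinates of $(v_{y_i}-v_{a_i})_i$, with $k=\lceil256\eta n\rceil$ and $D=\Gamma\eta\Lambda n$. This choice is allowed for large $\Gamma$. The squared norms of these coordinate vectors sum to at most $4\eta n$. So Lemma A.1 gives a network with $|f_i-v_{y_i}|\le\frac14$ for all $i$, whose margins are at least $\frac12$. By rescaling, for every $t>0$ there is a network $\theta_t$ with all margins at least $t$ and
$$B(\theta_t)\le Ct\sqrt{\eta n}/\omega(\Gamma\eta\Lambda n). \tag{8}$$

**Step 2: the MD inequality.** Let $\theta$ be a minimizer that $\delta$-memorizes, and let $R$ be its risk. For $a\ne b$ put
$$\rho_{ab}=\langle e_a-e_b,h_a\rangle,\qquad g_{ab}=\langle e_a-e_b,g\rangle,\qquad\sigma_{ab}=\sigma(g_{ab}),$$
$$\Delta_{ab}=\sigma_{ab}\sqrt{A\Lambda}+B(\theta)\,\omega(A\eta\Lambda n)/\sqrt{\eta n}.$$
Lemma A.5 with $D=A\eta\Lambda n$ gives $\operatorname{avg}_I|X_i(g_{ab})|\le C\Delta_{ab}$ for $I=I_{aa}$ and for $I=I_{ab}$. Jensen's inequality on these two sets yields
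$$R\ge\psi(\rho_{ab}+C\Delta_{ab})/(2N),\qquad R\ge c\,\eta\,\psi(-\rho_{ab}+C\Delta_{ab}). \tag{9}$$

For some pair, say $(1,2)$, at least a fraction $\delta$ of $I_{12}$ is memorized. These samples satisfy $\rho_{12}+X_i(g_{12})\le0$. Hence $\rho_{12}\le C\Delta_{12}$. By (9), $R\ge\psi(x)/(2N)$ with $x:=C\Delta_{12}$.

**Step 3: the norm.** Comparison with $\theta^{\rm cl}_{2\Lambda}$ gives $R\le C\eta\Lambda$. For small $\eta$ this forces $x\ge c_1$ for a constant $c_1>0$. Put $t=C_1x$. By (7), the risk of $\theta_t$ is at most $R/2$, so optimality gives $\|\theta\|\le\|\theta_t\|$.

By (8) and (4), the second term of $\Delta_{12}$ is therefore at most $C\Delta_{12}/\Gamma$. We take $\Gamma\ge2C$ and obtain
$$c\le\Delta_{12}\le2\sigma_{12}\sqrt{A\Lambda},\qquad\text{hence}\qquad\rho_{12}\le C_A\sqrt\Lambda\,\sigma_{12}. \tag{10}$$

**Step 4: the error.** By (8), (10) and Lemma A.3, $B(\theta)/\sigma_{12}$ is at most a fixed power of $n$. Let $\bar\Phi$ be the standard normal tail. The Berry–Esseen theorem gives, for large $n$ and small $\eta$,
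$$\mathrm{err}\ge\frac1N\Big(\bar\Phi(C_A\sqrt\Lambda)-\frac{CB(\theta)}{\sigma_{12}\sqrt P}\Big)\ge\eta^{C_A}.$$

**Step 5: the dilation.** With $t$ as in Step 3, the objective of $\theta_t^{\rm cl}$ is at most $R/2+C\eta t$. Hence $R\le C\eta\Delta_{12}$. The second inequality in (9) now gives $\rho_{ab}\le C(\Delta_{ab}+\Delta_{12})$ for all pairs. The first gives $\rho_{ab}\ge-C\Delta_{ab}$, because $R<\psi(0)/(2N)$.

Also $\Delta_{ab}\le\sigma_{ab}\sqrt{A\Lambda}+\Delta_{12}$ and $\sigma_{ab}^2\le2\operatorname{tr}\Sigma_W$. With (10), we get $\rho_{ab}^2\le C_A\Lambda\operatorname{tr}\Sigma_W$ for all pairs. Since $|h_a|\le C\max_b|\rho_{ab}|$, it follows that $\operatorname{tr}\Sigma_B\le C_A\Lambda\operatorname{tr}\Sigma_W$.

### B.4 Finalizing the proof

Choose $\Gamma$ large enough for B.2 and B.3, then $A$ by Lemma B.2, and then $\eta_0$. This proves parts 1 and 2, and the claim about $\mathcal K$. Comparison with $\theta^\circ$ or with the networks $\theta_t$ shows that the excess risk of the minimizers tends to zero as $\lambda\to0$. So they eventually fit every observed label, which is part 3. ∎

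## C Theoretical support for Theorem 4.3

### C.1 Preparation for the proof

Put $\vartheta=1-1/\beta$, $F_\zeta=(\Sigma+\zeta)^{-1}$ and $D(\zeta)=\operatorname{tr}\Sigma F_\zeta$. Integration by parts gives $\int_0^\infty(1+x^\beta)^{-2}dx=\vartheta\int_0^\infty(1+x^\beta)^{-1}dx$. Comparing sums with integrals, as $\zeta\to0$,
$$D(\zeta)\asymp\zeta^{-1/\beta},\qquad\operatorname{tr}(\Sigma F_\zeta)^2\sim\vartheta D(\zeta),\qquad\zeta\operatorname{tr}\Sigma F_\zeta^2\sim(1-\vartheta)D(\zeta). \tag{11}$$

We also use a standard consequence of Bernstein's inequality and a net argument. Let $q_k\in[0,1]$ have finite sum $Q$, and let $\xi_k$ be independent standard Gaussian vectors in $\mathbb R^l$. With probability at least $1-2e^{-l}$,
$$\Big\|\sum_kq_k\xi_k\xi_k^\top-QI\Big\|_{\rm op}\le C(\sqrt{lQ}+l). \tag{12}$$

We write $\|W\|_\Sigma^2=\operatorname{tr}W\Sigma W^*$ and $|w|_\Sigma^2=\langle w,\Sigma w\rangle$. Test logits of class $a$ have law $\mathcal N(h_a,W\Sigma W^*)$. Problem $(\mathcal P_T)$ is almost surely feasible. When all $I_{ab}$ are nonempty, a bound on $W$ bounds the centers, so a minimizer exists.

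**Lemma C.1.** *The derived MD problem has a unique solution. Let $u_{ab}$ be the vector from $\rho v_a$ to its projection onto $T_b$.*

*(a) For each $a$, the vectors $u_{ab}$ with $b\ne a$ span $V$.*

*(b) There is an equivariant family of finitely supported laws $\mathcal V_a$ on unit vectors $\nu$ satisfying $T_a\subset\{f:\langle\nu,f-\rho v_a\rangle\le r\}$. Their means $\bar\nu_a$ satisfy*
$$\operatorname{avg}_{b\ne a}u_{ab}/m^2=\vartheta\,\bar\nu_a/r .$$

*Proof.* Averaging an interior point of $T_1$ over the permutations fixing $1$ shows that admissible $\rho$ exist. We have $m(\rho)\ge\rho/\sqrt2\ge r(\rho)$. So the objective diverges at both ends of the admissible interval, and a minimizer exists.

For admissible $\rho$, write $u=u_{12}$ and $f=\rho v_1+u\in T_2$. Then $u_2>u_j$ for $j\neq 2$, and $u_3=\dots=u_N$ by symmetry. Swapping the coordinates $1$ and $j\ge3$ of $f$ gives another point $f'\in T_2$. The projection inequality $\langle u,f'-f\rangle\ge0$ reads $(u_1-u_j)(\rho+u_1-u_j)\le0$, so $u_1\le u_j$. Thus $u_1$ is the smallest coordinate of a nonzero centered vector, and $u_1<0$.

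It follows that $\sum_bu_{1b}$ is a nonzero multiple of $v_1$. For $N\ge3$ we also have $u_{1b}\in(u_2-u_3)v_b+\mathbb Rv_1$. This proves (a). It also shows that $m'(\rho)=-\langle u,v_1\rangle/m>0$.

For a suitable $c_*>0$, the convex function $m-c_*r^\vartheta$ is nonnegative and vanishes exactly at the minimizers. If there were two minimizers, $r^\vartheta$ would be affine and strictly increasing between them. Then $r$ would be strictly convex there, although it is concave. This proves uniqueness.

At the minimizer, the concave function $r$ touches $(m/c_*)^{1/\vartheta}$ from below. So $rm'/(\vartheta m)$ is a supergradient of $r$. Now
$$r(\rho)=\min_{|\nu|=1}\ \sup_{f\in T_1}\langle\nu,f-\rho v_1\rangle .$$
By Danskin's theorem, this supergradient equals $-\langle\bar\nu_1,v_1\rangle$ for a finite mixture of minimizing normals. Symmetrize the mixture over the permutations fixing $1$. Both sides of the identity in (b) are then multiples of $v_1$, and they have the same inner product with $v_1$. ∎

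### C.2 Target sets with interior

Put $\tau=\sqrt{2\Lambda}$, $\epsilon=\Lambda^{-1/4}$ and $\sigma=(r-2\epsilon)/\tau$. For $j\in J$ write $u_j=u_{a_jy_j}$. Define $\zeta$, $U$ and $W^\circ$ by
$$D:=D(\zeta)=\frac{\vartheta|J|m^2}{(N-1)\sigma^2}\asymp|J|\Lambda,\qquad U=\sum_{j\in J}u_jz_j^\top,\qquad W^\circ=UF_\zeta/D .$$

The permutation representation on $V$ is irreducible. Hence $\operatorname{avg}_Ju_ju_j^\top\to m^2I/(N-1)$ as $K\to\infty$. Likewise, the average of $\nu\nu^\top$ over $a$ and $\nu\sim\mathcal V_a$ is $I/(N-1)$. By (11) and Chebyshev's inequality, as $K\to\infty$,
$$W^\circ\Sigma W^{\circ*}\to\sigma^2I,\qquad\zeta\|W^\circ\|_F^2\to(N-1)\sigma^2/(\beta-1) \tag{13}$$
in probability. In particular $\|W^\circ\|_F^2\asymp|J|D^{\beta-1}$. Applying (12) to the matrix $(\langle z_j,F_\zeta z_{j'}\rangle)_{j,j'\in J}$ gives, with high probability,
$$\operatorname{avg}_J|W^\circ z_j-u_j|^2\le C/\Lambda. \tag{14}$$

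**Step 1: a feasible point near $W^\circ$.** For clean $i$, the vectors $W^\circ z_i$ are i.i.d. Gaussian given $W^\circ$. By (13),
$$\mathbb E\big[(1+|W^\circ z_i|^2)\mathbf 1\{|W^\circ z_i|>r-\epsilon\}\,\big|\,W^\circ\big]\le C\Lambda^N\eta\,e^{-c\Lambda^{3/4}}=o(\eta/\Lambda).$$

We prescribe a correction for each sample.

- For clean $i$ with $|W^\circ z_i|>r-\epsilon$, it is $-W^\circ z_i$.
- For the other clean $i$, it is $0$.
- For $j\in I_{ab}$ with $a\ne b$, it moves $\rho v_a+W^\circ z_j$ to $(1-\epsilon)(\rho v_a+u_{ab})+\epsilon\rho v_b$. By convexity, the ball of radius $\epsilon r$ about this point lies in $T_b$.

By (14) and the law of large numbers, at most $2|J|$ corrections are nonzero, and their squared norms sum to at most $C\epsilon^2|J|$.

The proof of Lemma B.1 applies unchanged to the unit ball of $\ell^2$ and the processes $w\mapsto\langle w,z_i\rangle$. Here $\omega(D')\ge cD'^{(1-\beta)/2}$, by the lower-bound argument of Lemma A.3 on the leading coordinates. Take $k$ to be a large constant multiple of $|J|$, and $D'=C_0k\log(en/k)\asymp D$. We obtain $W'$ that realizes all corrections within $\epsilon\min\{r,1\}$ and satisfies $\|W'\|_F^2\le C\epsilon^2\|W^\circ\|_F^2$. Thus the centers $\rho v_a$ and the matrix $W^\circ+W'$ are feasible.

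**Step 2: the clean samples bound the radius.** We show that, for every class $a$ and all $w\in\ell^2$,
$$\max_{i\in I_{aa}}\langle w,z_i\rangle\ge(1-o(1))\,\tau|w|_\Sigma-o(1)\sqrt\zeta\,|w|. \tag{15}$$

We use Gordon's theorem in the form of Thrampoulidis et al. (2015). For compact index sets, a continuous function $\phi$, a standard Gaussian matrix $\Xi$, and independent standard Gaussian vectors $\xi,\xi'$,
$$\Pr\Big(\min_x\max_y\ y^\top\Xi x+\phi(x,y)<t\Big)\le2\Pr\Big(\min_x\max_y\ |x|\,\xi^\top y+|y|\,\xi'^\top x+\phi(x,y)\le t\Big).$$

Put $\tau'=(1-\epsilon)\tau$ and $k=\lfloor K\bar\Phi(\tau')/4\rfloor$. Let $y$ range over the uniform probability vectors on $k$-subsets of $I_{aa}$. Let $x=\Sigma^{1/2}w$, where $w$ is supported on the first $p$ coordinates and $|w|_\Sigma^2+\zeta|w|^2=1$. Take $\phi=-\tau'|x|$ and $t=-3\sqrt{D/k}$.

With high probability, uniformly in $p$, at least $k$ entries of $\xi$ exceed $\tau'$, and $|(\Sigma F_\zeta)^{1/2}\xi'|\le2\sqrt D$. The second min-max is then at least $-2\sqrt{D/k}$. Letting $p\to\infty$ and using homogeneity gives
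$$\max_{i\in I_{aa}}\langle w,z_i\rangle\ge\tau'|w|_\Sigma-3\sqrt{D/k}\,\big(|w|_\Sigma+\sqrt\zeta|w|\big).$$
Since $D/k\le C\Lambda^{3/2}e^{-\Lambda^{3/4}}$, this proves (15).

**Step 3: near-minimizers are close to $W^\circ$.** Let $\mathcal C$ be the convex set of feasible points with $\|W\|_F\le\|W^\circ+W'\|_F$. It contains all minimizers. Write $h_a=\rho v_a+\Delta_a$, and first consider points of $\mathcal C$ with $\max_a|\Delta_a|\le1$.

By (13), (15) and the clean constraints, every $\nu$ in the support of $\mathcal V_a$ satisfies
$$\langle\nu,\Delta_a\rangle+(1-o(1))\,\tau|W^*\nu|_\Sigma\le r+o(1). \tag{16}$$
Thus $|W^*\nu|_\Sigma\le C\sigma$, and averaging the squares gives $\|W\|_\Sigma\le C\sigma$. The corrupted constraints and the projection inequality give
$$\langle u_j,\Delta_{a_j}+Wz_j\rangle\ge m^2\qquad(j\in J). \tag{17}$$

Define the bounded quantities
$$x_1=\frac{\langle W,W^\circ\rangle_\Sigma}{\|W^\circ\|_\Sigma^2},\qquad x_2=\frac{\langle W,W^\circ\rangle_F}{\|W^\circ\|_F^2},\qquad x_3=\operatorname{avg}_a\frac{\langle\bar\nu_a,\Delta_a\rangle}{r}.$$
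In (16), use $|W^*\nu|_\Sigma\ge\langle W^*\nu,W^{\circ*}\nu\rangle_\Sigma/|W^{\circ*}\nu|_\Sigma$ and average over $a$ and $\nu$. This gives $x_1+x_3\le1+o(1)$.

Since $U=DW^\circ(\Sigma+\zeta)$, (13) gives
$$\frac{\langle U,W\rangle_F}{|J|m^2}=\vartheta x_1+(1-\vartheta)x_2+o(1). \tag{18}$$
Average (17) over $J$ and use Lemma C.1(b). The result is $\vartheta(x_1+x_3)+(1-\vartheta)x_2\ge1-o(1)$. Hence $x_2\ge1-o(1)$. As $\|W\|_F\le(1+o(1))\|W^\circ\|_F$, we conclude that $\|W-W^\circ\|_F=o(\|W^\circ\|_F)$.

**Step 4: memorization, centers and covariance.** For any constant $A\ge1$, apply (12) with the weights $p_k/(p_k+A\zeta)$. With (11), this gives
$$\operatorname{avg}_J|(W-W^\circ)z_j|^2\le C\Big(\frac{D(A\zeta)}{|J|}+1\Big)\big(\|W-W^\circ\|_\Sigma^2+A\zeta\|W-W^\circ\|_F^2\big)\le CA^{-1/\beta}+o(1).$$
Since $A$ is arbitrary, (14) yields $\operatorname{avg}_J|Wz_j-u_j|^2=o(1)$. So $\mathrm{mem}=m+o(1)$.

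The left side of (18) is now $1+o(1)$. Hence $x_1=1+o(1)$ and $x_3\le o(1)$. Averaging (17) over $I_{ab}$ gives $\langle u_{ab},\Delta_a\rangle\ge-o(1)$ for every pair. The average of these numbers is $\vartheta m^2x_3\le o(1)$, so each of them is $o(1)$. By Lemma C.1(a), $\Delta_a=o(1)$.

Then (16) gives $\|W\|_\Sigma\le(1+o(1))\|W^\circ\|_\Sigma$. Together with $x_1=1+o(1)$, this shows $\|W-W^\circ\|_\Sigma=o(\sigma)$. So $\Sigma_W=\sigma^2(I+o(1))$.

**Step 5: conclusion.** The convex set $\mathcal C$ contains a point with $\Delta=0$. By Step 4, for small $\eta$ it contains no point with $\max_a|\Delta_a|=1$. Hence Steps 3 and 4 apply to all of $\mathcal C$.

The formula for $\mathrm{dil}$ follows from $\operatorname{tr}\Sigma_B=\rho^2(N-1)/N+o(1)$. Each pairwise error probability equals $\bar\Phi\big((1+o(1))\rho\tau/(\sqrt2r)\big)=\eta^{\gamma+o(1)}$. This proves (ii). ∎

### C.3 Point targets

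Here $\eta$ is fixed until the last line, and $o_P$, $O_P$ refer to $K\to\infty$. The Gram matrix of the $z_i$ is $\mathbf G=\sum_kp_k\xi_k\xi_k^\top$, with independent standard Gaussian $\xi_k\in\mathbb R^n$. Put
$$\mathbf S=\mathbf G^{-1}\Big(\sum_kp_k^2\xi_k\xi_k^\top\Big)\mathbf G^{-1},\qquad \chi=n^{1-\beta},\qquad t_j=\operatorname{tr}\mathbf G^{-j}.$$
Let $Y$ have rows $tv_{y_i}$, let $E$ have rows $e_{a_i}$, and let $H$ have rows $h_a$. Solving $(\mathcal P_T)$ gives
$$H=(E^\top\mathbf G^{-1}E)^{-1}E^\top\mathbf G^{-1}Y,\qquad\Sigma_W=(Y-EH)^\top\mathbf S\,(Y-EH).$$

**Step 1: spectral bounds.** The following hold with high probability. Each of the blocks $n<k\le5n$ and $5n<k\le9n$ contributes at least $c\chi I$ to $\mathbf G$. Hence $\mathbf G_{-k}\succeq c\chi I$ for every $k$, where $\mathbf G_{-k}$ omits the $k$-th term. By (12), the part $\mathbf G_2$ with $k>n/4$ has spectrum in $[c\chi,C\chi]$. Since $\mathbf G-\mathbf G_2$ has rank at most $n/4$, we get $t_j\asymp n\chi^{-j}$ for $j=1,2$.

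Let $\Xi$ have columns $\xi_k$ for $k\le n/4$, and let $\Sigma_1$ be the corresponding block of $\Sigma$. The singular values of $\Xi$ are of order $\sqrt n$. Therefore
$$\Sigma_1\Xi^\top\mathbf G^{-1}=(\Sigma_1^{-1}+\Xi^\top\mathbf G_2^{-1}\Xi)^{-1}\Xi^\top\mathbf G_2^{-1}$$
has norm at most $C/\sqrt n$. The terms of $\mathbf S$ with $k>n/4$ have total norm at most $Cn^{-\beta}/\chi$. Thus $\|\mathbf S\|_{\rm op}\le C/n$.

**Step 2: the trace.** By the Hanson–Wright inequality and eigenvalue interlacing, $\xi_k^\top\mathbf G_{-k}^{-j}\xi_k=(1+o_P(1))t_j$ for $j=1,2$, uniformly in $k\le n^2$. The Sherman–Morrison formula then gives
$$|\mathbf G^{-1}\xi_k|^2=(1+o_P(1))\,t_2/(1+p_kt_1)^2 .$$
Insert this into the identities $t_1=\sum_kp_k|\mathbf G^{-1}\xi_k|^2$ and $\operatorname{tr}\mathbf S=\sum_kp_k^2|\mathbf G^{-1}\xi_k|^2$. The terms with $k>n^2$ contribute $O_P(n)=o_P(t_1)$ to the first sum and $o_P(1)$ to the second. Dividing the two identities and using (11) with $\zeta=1/t_1\asymp n^{-\beta}$ gives
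$$\operatorname{tr}\mathbf S\to\vartheta/(1-\vartheta)=\beta-1 .$$

**Step 3: conclusion.** The matrices $\mathbf G^{-1}$ and $\mathbf S$ are independent of the labels, and their laws are invariant under orthogonal conjugation. Let $\mathbf A$ be either of them, and let $x,y$ be columns of $E$ or $Y$. Then
$$x^\top\mathbf Ay=\langle x,y\rangle\operatorname{tr}\mathbf A/n+O_P(\sqrt n\,\|\mathbf A\|_{\rm op}).$$
It follows that $H=(E^\top E)^{-1}E^\top Y+o_P(1)$ and $\Sigma_W=\frac{\beta-1}{n}(Y-EH)^\top(Y-EH)+o_P(1)$.

Since $\sum_av_av_a^\top=I$ on $V$, the law of large numbers gives
$$h_a\to(1-\eta)tv_a,\qquad\Sigma_W\to(\beta-1)\,t^2\,\frac{\eta(2-\eta)}{N}\,I .$$
Each pairwise error probability therefore tends to $\bar\Phi\big((1-\eta)\sqrt{N/(2(\beta-1)\eta(2-\eta))}\big)$. Letting $\eta\to0$ proves (i). ∎
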